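# Finite-Sample Efficiency Guarantees for Robust Estimation in Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

Local rank estimators of varying coefficients lose little against local least squares, but this guarantee is asymptotic and assumes that the errors are independent of the covariates. We determine what is possible when the guarantee must hold at the given sample size and design, for all independent errors. An estimator of one coefficient is called $\lambda$-safe if its variance never exceeds $\lambda^2$ times that of local least squares. We show that safety is equivalent to a weighted Lipschitz condition, and we find exactly how many outlying responses a safe equivariant estimator can resist. An $\alpha$-trimmed estimator, computed from two quantile regressions, is safe with $\lambda=1/(1-2\alpha)$ for every sample size, design, fixed bandwidth and number of covariates. For symmetric errors the guarantee extends to the maximum risk, smoothing bias included, under every even convex loss. For identically distributed errors and $\lambda>1$, we then find the smallest variance compatible with safety, under an equivariance condition that fixes the amount of smoothing. This bound lies between the Gauss–Markov and Cramér–Rao bounds. For regular designs, one exactly safe estimator attains it asymptotically at every error distribution (every symmetric one, in the case of the intercept).

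KEY WORDS: Adaptive estimation; Breakdown point; Local linear regression; Regression rank score; Relative efficiency; Trimmed mean.

## 1. INTRODUCTION

Varying coefficient models are usually fitted by local least squares, which is easily disturbed by outliers and heavy tails. A robust replacement is most convincing when it comes with a limit on what can be lost by using it. Anscombe (1960) described this as paying a premium for protection. Wang, Kai, and Li (2009) gave such a limit for their local rank estimator. Building on Hodges and Lehmann (1956), they showed that its asymptotic relative efficiency (ARE) for the slope functions is at least 88.96%.

Better asymptotic constants are available. Normal scores remove the loss in rank methods (Chernoff and Savage 1958). Efficient smoothers were developed by Linton and Xiao (2007) and Kai, Li, and Zou (2010). Young, Shah, and Samworth (2026) attain the Fisher information constant without symmetry and without independence of errors and covariates. Their result is asymptotic and requires smoothness, moments and a consistent score estimator. Tu, Wu, Zhang, and Zhou (2026) give Bahadur representations with explicit remainder rates for rank regression, assuming a smooth common error density and a restricted dimension.

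None of these results bounds the premium in the sample at hand. This matters in smoothing, where a window may contain few observations and the error distribution may change with the covariates. Section 4.2 gives symmetric errors of constant variance for which the local rank estimator is inconsistent. We therefore require the guarantee to hold exactly, for all independent errors, and ask how much protection and efficiency remain. The answer has three parts.

1. **Existence.** The estimators with such a guarantee are exactly those satisfying a Lipschitz condition (Theorem 3.1). Every linear estimator has a trimmed version in this class (Theorem 3.2). With 2.5% trimming, its variance efficiency is at least 90.25% at every sample size and design.
2. **Protection.** For each design we find the largest number of outlying responses that an equivariant estimator with the guarantee can resist (Theorem 3.3).
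3. **Efficiency.** For iid errors the guarantee imposes a new information bound on equivariant estimators. For regular designs the bound is attained adaptively, with no condition on the error distribution apart from symmetry in the case of the intercept (Theorem 3.6).

In particular, consider a slope function under a regular design. One estimator can have efficiency at least 99% in every finite sample, resist a positive fraction of outliers in the window, and be asymptotically better than local least squares at every nonnormal iid error law of finite positive variance.

The closest precedent is the asymptotic bound $(1-2\alpha)^2$ for the trimmed mean of an iid sample (Bickel 1965; Bickel and Lehmann 1975). Oliveira, Orenstein, and Rico (2025) give finite-sample tail bounds in that setting. Our trimmed estimator uses the regression quantiles of Koenker and Bassett (1978), their averages (Koenker and Portnoy 1987), and the dual rank scores of Gutenbrunner and Jurečková (1992). The new step is to multiply each observation by its signed least squares weight. A related duality appears in the sensitivity analysis of Dorn and Guo (2023). Our information bound constrains the local-shift sensitivity of Hampel (1974), and is a counterpart of the monotone-score bound of Feng, Kao, Xu, and Samworth (2024).

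Section 2 defines the estimator, and Section 3 states the results. Section 4 covers computation and the example. Conditions and proofs are in the Appendix.

## 2. TRIMMED LOCAL ESTIMATION PROCEDURE

Consider the model
$$Y_i=a_0(U_i)+\mathbf X_i^T\mathbf a(U_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $\mathbf a=(a_1,\dots,a_p)^T$. We condition on the covariates. The errors are then assumed independent, but their distributions may differ arbitrarily.

Fix a point $u_0$, a nonnegative kernel $K$ and a bandwidth $h$. Put $t_i=(U_i-u_0)/h$ and $\mathbf z_i=(1,\mathbf X_i^T,t_i,t_i\mathbf X_i^T)^T$. Let $\theta$ be one of the values $a_m(u_0)$ or $a_m'(u_0)$. Its local linear least squares estimator, which we assume is defined, has the form
$$L(Y)=\sum_i\ell_iY_i .$$

Let $\mathcal V\subset\mathbb R^n$ be any linear space containing the columns of the design matrix with rows $\mathbf z_i^T$. Taylor expansion gives
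$$Y=v^0+\Delta+\epsilon,\qquad v^0\in\mathcal V,\qquad L(v^0)=\theta, \tag{2}$$
where $\Delta$ is the vector of remainders. Theorems 3.1–3.6 use only (2), so they apply to any nonzero linear estimator, including ordinary least squares.

An estimator $T$ is *equivariant* if $T(y+v)=T(y)+L(v)$ for all $v\in\mathcal V$. It is *odd* if $T(-y)=-T(y)$. Our *standard choice* of $\mathcal V$ is the span of the design columns, $\ell=(\ell_i)$ and $\operatorname{sign}(\ell)$.

**Definition.** For $\lambda\ge1$, a Borel function $T$ is *$\lambda$-safe* if
$$\operatorname{Var}T(Y)\le\lambda^2\operatorname{Var}L(Y) \tag{3}$$
whenever $Y_1,\dots,Y_n$ are independent with finite variances.

When the $U_i$ are distinct, a smooth $a_0$ can produce any mean vector. Hence every distribution in this definition belongs to model (1).

Let $\rho_\tau(x)=x\{\tau-I(x<0)\}$ and
$$Q_\tau(y)=\min_{v\in\mathcal V}\sum_i\rho_\tau\{\ell_i(y_i-v_i)\}.$$
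For $0<\alpha<1/2$, put $\lambda_0=1/(1-2\alpha)$. The *trimmed estimator* is
$$T_\alpha(y)=L(y)+\lambda_0\{Q_\alpha(y)-Q_{1-\alpha}(y)\}. \tag{4}$$
It involves only minimum values, so it is unique even when the minimizers are not. If $\ell_i=1/n$ and $\mathcal V$ consists of the constant vectors, it is the ordinary trimmed mean.

By Theorem 3.1, a safe estimator cannot use observations with $\ell_i=0$. Outside that theorem we delete them and restrict all vectors to the remaining $N$ coordinates. Write $|y|_\infty=\max_i|y_i|$ and
$$\|y\|=\sum_i|\ell_iy_i|,\qquad s^2=\sum_i\ell_i^2,\qquad \pi_i=\frac{|\ell_i|}{\sum_j|\ell_j|},$$
$$\delta^2=\sum_i\pi_i^2,\qquad \Gamma=\sup_{0\ne v\in\mathcal V}\frac{|v|_\infty}{\sum_i\pi_i|v_i|}.$$
Under Conditions (C1)–(C3) of the Appendix, $\Gamma$ is bounded and $\delta^{-2}$ is of order $nh$.

## 3. THEORETICAL PROPERTIES

### 3.1 Finite-Sample Efficiency

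**Theorem 3.1.**

(a) $T$ is $\lambda$-safe if and only if
$$|T(y)-T(y')|\le\lambda\|y-y'\|\quad\text{for all }y,y'. \tag{5}$$

(b) Suppose (3) holds for independent normal responses with arbitrary means and arbitrary positive variances. Then $T$ equals a $\lambda$-safe estimator almost everywhere.

(c) Let $T$ be $\lambda$-safe, odd and equivariant, and let the errors be symmetric about zero. For all $b_i\ge0$ and every even convex $\Phi\ge0$,
$$\sup_{|\Delta_i|\le b_i}E\,\Phi\{T(Y)-\theta\}\le\sup_{|\Delta_i|\le b_i}E\,\Phi[\lambda\{L(Y)-\theta\}]. \tag{6}$$

The suprema in (6) are over an approximately linear model in the sense of Sacks and Ylvisaker (1978). If the Taylor remainder of $a_m$ is at most $C_m(u-u_0)^2$, the relevant bounds are $b_i=(U_i-u_0)^2(C_0+\sum_{m\ge1}C_m|X_{im}|)$.

**Theorem 3.2.** For every $n$, $\ell$ and $\mathcal V$, the estimator $T_\alpha$ is odd, equivariant and $\lambda_0$-safe.

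Thus $T_\alpha$ has variance efficiency at least $(1-2\alpha)^2$, with no condition on leverage, dimension or error densities. For symmetric errors the same bound holds for the maximum mean squared error at each bandwidth. The intercept function is covered as well.

*Remark 1.* The construction treats one coefficient at a time, so it also bounds the trace of the covariance matrix. A guarantee for the whole matrix would exclude robustness. Let $\mathbf L(y)=\sum_i\mathbf l_iy_i$, where the vectors $\mathbf l_i$ are nonzero and no two are parallel. Suppose that $\operatorname{Cov}\mathbf T\preceq\lambda^2\operatorname{Cov}\mathbf L$ for all independent responses, and that $\mathbf T(y+t\mathbf 1)=\mathbf T(y)+t\mathbf L(\mathbf 1)$. Then $\mathbf T$ is affine.

### 3.2 Resistance to Outliers and Heavy Tails

We say that $T$ *resists $k$ outliers* if, for each $y$, $T(y+o)$ is bounded over all vectors $o$ with at most $k$ nonzero entries. Let $\|v\|_{(k)}$ be the sum of the $k$ largest values of $|\ell_iv_i|$, with $\|v\|_{(k)}=\|v\|$ for $k>N$.

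**Theorem 3.3.**

(a) A $\lambda$-safe equivariant estimator resisting $k$ outliers exists if and only if
$$\|v\|_{(2k)}\le\|v\|-|L(v)|/\lambda\quad\text{for all }v\in\mathcal V. \tag{7}$$

(b) $T_\alpha$ resists $k$ outliers if
$$2\|v\|_{(k)}\le\|v\|-|L(v)|/\lambda_0\quad\text{for all }v\in\mathcal V. \tag{8}$$

At $\lambda=\lambda_0$, the two conditions differ only in their left sides. Condition (8) holds whenever $k\le\alpha/(\Gamma\max_i\pi_i)$, which is a positive fraction of the window under (C1)–(C3). Conversely, for local least squares some $v\in\mathcal V$ has $\ell_iv_i>0$ for all $i$. Inserting it in (7) shows that no $\lambda_0$-safe equivariant estimator resists more than $\alpha N$ outliers.

The next bound requires no moments.

**Theorem 3.4.** Let the errors be symmetric about zero, with $P(|\epsilon_i|>\kappa)\le\alpha/(4\Gamma)$ for all $i$. Put $R=2\Gamma\kappa/\alpha$. For $x>0$, with probability at least $1-2e^{-x}-\exp\{-\alpha^2/(8\Gamma^2\delta^2)\}$,
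$$\frac{|T_\alpha(Y)-\theta|}{\lambda_0}\le\|\Delta\|+\Big\{2x\sum_i\ell_i^2E\min(\epsilon_i^2,R^2)\Big\}^{1/2}+\frac{Rx}{3}\max_i|\ell_i|.$$

Under (C1)–(C3) this gives the rate $h^2+(nh)^{-1/2}$ for all uniformly tight symmetric errors, including Cauchy errors with bounded, covariate-dependent scales.

### 3.3 Large Sample Distribution

In Sections 3.3 and 3.4 the errors have a common distribution $G$, with quantiles $q_\tau$. Let $w(x)$ be $x$ clipped to $[q_\alpha,q_{1-\alpha}]$, and put
$$\mu_\alpha=\lambda_0\int_\alpha^{1-\alpha}q_\tau\,d\tau,\qquad \sigma_\alpha^2=\lambda_0^2\operatorname{Var}w(\epsilon).$$

**Theorem 3.5.** Assume the design condition (R) of the Appendix.

(a) For every $G$, $T_\alpha(Y)=\theta+\mu_\alpha L(\mathbf 1)+O_p(s)$.

(b) If $G$ is continuous and strictly increasing near $q_\alpha$ and $q_{1-\alpha}$, then
$$\{T_\alpha(Y)-\theta-\mu_\alpha L(\mathbf 1)-L(\Delta)\}/s\to N(0,\sigma_\alpha^2)$$
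in distribution.

The smoothing bias $L(\Delta)$ is that of least squares. We have $L(\mathbf 1)=0$ for every target except $a_0(u_0)$, which is identified here by the constraint $\mu_\alpha=0$.

### 3.4 The Efficiency Bound and Its Attainment

For $\lambda>1$ and any distribution $G$, define
$$V_\lambda(G)=\inf\{\operatorname{Var}\psi(\epsilon):\ \psi\in C^1(\mathbb R),\ |\psi'|\le\lambda,\ E\psi'(\epsilon)=1\}. \tag{9}$$
Let $I(G)$ be the Fisher information in the sense of Huber (1964). It is the supremum of $(E\psi')^2/E\psi^2$ over compactly supported $\psi\in C^1$ with $E\psi^2>0$.

**Theorem 3.6.** Let $\lambda>1$.

(a) Suppose $\ell\in\mathcal V$. For every $n$ and $G$, each $\lambda$-safe equivariant $T$ satisfies
$$\operatorname{Var}T(Y)\ge s^2V_\lambda(G).$$
For a sequence of such estimators and any constants $c_n$, every limit law of $\{T(Y)-c_n\}/s$ has variance at least $V_\lambda(G)$.

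(b) Choose $\alpha$ with $\lambda_0<\lambda$. There is an estimator $T^*$, not depending on $G$, that for every $n$ is $\lambda$-safe, odd and equivariant, and resists as many outliers as $T_\alpha$. If (R) holds, and either $L(\mathbf 1)=0$ or $G$ is symmetric about zero, then
$$\{T^*(Y)-\theta-L(\Delta)\}/s\to N\{0,V_\lambda(G)\}$$
in distribution.

(c) $V_\lambda(G)$ is finite for every $G$ and decreases to $1/I(G)$ as $\lambda\to\infty$. If $0<\sigma^2=\operatorname{Var}\epsilon<\infty$, then $V_\lambda(G)\le\sigma^2$, with equality if and only if $G$ is normal.

The condition $\ell\in\mathcal V$ prevents a competitor from lowering its variance merely by smoothing more. It holds for the standard choice of $\mathcal V$, and is automatic for a uniform kernel or ordinary least squares.

Let $f(u_0)$ be the density of $U$ at $u_0$, and put $\mu_2=\int t^2K$ and $\nu_0=\int K^2$. Let $\Sigma^{mm}$ be the $m$th diagonal entry of $\{E(\mathbf X\mathbf X^T\mid U=u_0)\}^{-1}$, with $\Sigma^{00}=1$.

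**Corollary 3.7.** Assume (C1)–(C3), and let the errors be iid and independent of the covariates. For $m\ge1$ and every $G$, the estimator $\hat a_m(u_0)=T^*(Y)$ satisfies
$$\sqrt{nh}\Big\{\hat a_m(u_0)-a_m(u_0)-\frac{\mu_2}{2}a_m''(u_0)h^2\Big\}\to N\Big(0,\frac{\nu_0\Sigma^{mm}}{f(u_0)}V_\lambda(G)\Big)$$
in distribution. The same holds for $m=0$ if $G$ is symmetric about zero.

Comparing asymptotic mean squared errors at the optimal bandwidths gives
$$\mathrm{ARE}=\{\sigma^2/V_\lambda(G)\}^{4/5}\ge1.$$
For the standard Laplace and exponential laws,
$$V_\lambda(\text{Laplace})=V_\lambda(\text{exponential})+1=2\lambda\Big\{1-(\lambda-1)\log\frac{\lambda}{\lambda-1}\Big\}. \tag{10}$$

Table 1. Finite-sample guarantee and ARE

| Estimator | Guarantee $\lambda^{-2}$ | Normal | Laplace | Exponential | Cauchy |
|---|---|---|---|---|---|
| $T^*$ | 0.864 | 1 | 1.129 | 1.302 | ∞ |
| $T^*$ | 0.5 | 1 | 1.338 | 2.125 | ∞ |
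| Local rank | none | 0.964 | 1.383 | 2.408 | ∞ |

The AREs in the last row are from Wang, Kai, and Li (2009). Their estimator gains more at the Laplace and exponential laws. By Theorem 3.6(a), no equivariant estimator can match those gains and keep a guarantee of even 50%.

## 4. COMPUTATION AND AN EXAMPLE

### 4.1 Computation and Scope

Let $\tilde{\mathbf z}_i^T$ be the rows of a matrix whose columns span $\mathcal V$. To compute $T_\alpha$, run quantile regressions of $\ell_iY_i$ on $\ell_i\tilde{\mathbf z}_i$ at levels $\alpha$ and $1-\alpha$, with no added intercept. Then insert the two minimum values in (4).

The estimator $T^*$ is built to establish attainability and has not been tuned for practical use. The finite-sample guarantees allow the bandwidth to depend on the covariates, but not on the responses. For asymmetric errors they control the variance only.

### 4.2 Failure of the Local Rank Guarantee

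Let $p=1$ and $a_0=a_1=0$. Let $U$ be uniform on $[0,1]$, and let $X=\pm1$ be equiprobable and independent of $U$. Given $X=1$, let $\epsilon=\pm1$ with equal probabilities. Given $X=-1$, let $\epsilon$ equal $-2,0,2$ with probabilities $1/8,3/4,1/8$. Both laws are symmetric with variance one. This setting lies outside the assumptions of Wang, Kai, and Li (2009).

Take $u_0=1/2$, the Epanechnikov kernel, $h\to0$ and $nh\to\infty$. The local rank estimator minimizes
$$\sum_{i,j}K(t_i)K(t_j)|e_i-e_j|,\qquad e_i=Y_i-b_1X_i-b_2t_iX_i-b_3t_i .$$
A difference of errors has the unique median zero within each group, and the median interval $[-1,1]$ between groups. The limiting objective is therefore minimized exactly on the segment $\{|b_1|\le1/2,\ b_2=b_3=0\}$. By convexity, all sample minimizers approach this segment in probability.

On the set $|b_1|+|b_2|+|b_3|<1/2$, the sample objective is linear in $b_1$. Its slope is proportional to
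$$\sum_{X_i=1,\,X_j=-1}K(t_i)K(t_j)\operatorname{sign}(\epsilon_i-\epsilon_j),$$
which is almost surely nonzero once the window contains both groups. So no minimizer lies in that set, and $|\hat a_1(u_0)|\to1/2$ in probability. In contrast, $T_\alpha$ has conditional mean squared error at most $\lambda_0^2s^2=O_p\{(nh)^{-1}\}$.

## APPENDIX: PROOFS

**Regularity Conditions.** The finite-sample results need none of these. The first concerns a deterministic sequence of problems of the form (2).

(R) The space $\mathcal V$ contains $\mathbf 1$ and $\operatorname{sign}(\ell)$. Moreover, $\Gamma=O(1)$, $\max_i|\ell_i|/s\to0$ and $|\Delta|_\infty=O(\delta)$.

Since $\delta\le\max_i|\ell_i|/s$, Condition (R) implies $\delta\to0$. The remaining conditions concern model (1).

(C1) The $(U_i,\mathbf X_i)$ are iid with joint density $f(u,\mathbf x)$, $p$ is fixed, and $\mathbf X$ is bounded. The map $u\mapsto f(u,\cdot)$ is $L_1$-continuous at $u_0$. Also $f(u_0)>0$ and $E(\mathbf X\mid U=u_0)=0$.

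(C2) Each $a_m$ is twice continuously differentiable near $u_0$.

(C3) $K$ is the Epanechnikov kernel, $nh\to\infty$, $nh^5=O(1)$, and $\mathcal V$ is the standard choice.

Multiplying $\ell$, $\theta$ and the estimators by a common positive constant changes nothing. Except in the proof of Corollary 3.7, we therefore assume $\sum_i|\ell_i|=1$. Then $\pi_i=|\ell_i|$ and $s=\delta$.

### Proof of Theorem 3.1

(a) Let $Y_i$ take two values with equal probabilities, and hold the other responses constant. Then (3) is (5) for a change in coordinate $i$. Changing coordinates one at a time gives (5) in general.

Conversely, let $Y^{(i)}$ be $Y$ with $Y_i$ replaced by an independent copy. The Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, theorem 3.1) gives
$$\operatorname{Var}T(Y)\le\tfrac12\sum_iE\{T(Y)-T(Y^{(i)})\}^2\le\lambda^2\sum_i\ell_i^2\operatorname{Var}Y_i .$$

(b) Let $T^\sigma(y)=ET(y_1+\sigma_1Z_1,\dots,y_n+\sigma_nZ_n)$, with independent standard normal $Z_i$. Differentiating the normal density gives $\partial_iT^\sigma=\operatorname{Cov}(T,Z_i)/\sigma_i$. Hence
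$$|\partial_iT^\sigma|\le\lambda\Big(\sum_j\ell_j^2\sigma_j^2\Big)^{1/2}\Big/\sigma_i .$$
Take $\sigma_i=t$ and $\sigma_j=t^2$ for $j\ne i$, and let $t\to0$. The bound tends to $\lambda|\ell_i|$.

Also $T^\sigma\to T$ as distributions. Indeed, for $t\le1/2$ the Gaussian smoothing of a compactly supported test function is bounded by a multiple of $\exp(-\sum_j y_j^2/2)$, against which $|T|$ is integrable. Thus the weak derivatives satisfy $|\partial_iT|\le\lambda|\ell_i|$, and $T$ has a version satisfying (5).

(c) By equivariance, $T(Y)-\theta=T(\Delta+\epsilon)$. Write $\epsilon_i=\zeta_i|\epsilon_i|$ with independent random signs, and condition on the $|\epsilon_i|$. By oddness and (5), the conditional mean $\mu$ of $T(\Delta+\epsilon)$ satisfies $|\mu|\le\lambda\|b\|$. The martingale decomposition is
$$T(\Delta+\epsilon)=\mu+\sum_i\zeta_id_i(\zeta_1,\dots,\zeta_{i-1}),\qquad |d_i|\le\lambda|\ell_i\epsilon_i|.$$
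The quantity $\Phi(x+d)+\Phi(x-d)$ is nondecreasing in $|d|$. Hence replacing each $d_i$ by $\lambda|\ell_i\epsilon_i|$, from the last to the first, cannot decrease the expected loss.

The resulting expectation is even and convex in $\mu$, so we may also replace $\mu$ by $\lambda\|b\|$. Removing the conditioning gives the bound $E\Phi[\lambda\{\|b\|+L(\epsilon)\}]$. This is the expectation on the right of (6) at $\Delta_i=b_i\operatorname{sign}(\ell_i)$. ∎

### Proof of Theorem 3.2

Equivariance follows from $Q_\tau(y+v)=Q_\tau(y)$, and oddness from $Q_\tau(-y)=Q_{1-\tau}(y)$.

Since $\rho_\tau(x)=\max_{0\le c\le1}(c-1+\tau)x$, linear programming duality gives
$$H_\tau(y):=Q_\tau(y)+(1-\tau)L(y)=\max_{c\in\mathcal C_\tau}\sum_ic_i\ell_iy_i,$$
where
$$\mathcal C_\tau=\Big\{c\in[0,1]^N:\ \sum_ic_i\ell_iv_i=(1-\tau)L(v)\text{ for all }v\in\mathcal V\Big\}.$$
This set is nonempty and does not depend on $y$. By (4), $T_\alpha=\lambda_0(H_\alpha-H_{1-\alpha})$.

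If one term $\ell_iy_i$ increases by $t>0$, each $H_\tau$ increases by an amount in $[0,t]$. Their difference therefore changes by at most $t$. This proves (5) with $\lambda=\lambda_0$. ∎

### Proof of Remark 1

For each $\mathbf c$, the estimator $\mathbf c^T\mathbf T$ is safe relative to $\mathbf c^T\mathbf L$. So $\mathbf T$ is Lipschitz, and taking $\mathbf c\perp\mathbf l_i$ shows that $\partial_i\mathbf T=\omega_i\mathbf l_i$ for a scalar function $\omega_i$.

Equality of mixed distributional derivatives gives $(\partial_j\omega_i)\mathbf l_i=(\partial_i\omega_j)\mathbf l_j$, so $\partial_j\omega_i=0$ for $j\ne i$. Equivariance gives $\sum_j\partial_j\omega_i=0$. Hence every $\omega_i$ is constant. ∎

For $y,v\in\mathbb R^N$ and $\tau\in\{\alpha,1-\alpha\}$, define
$$M_\tau(y,v)=\sum_i[\rho_\tau\{\ell_i(y_i-v_i)\}-\rho_\tau(\ell_iy_i)].$$
Since $\rho_{1-\alpha}(x)-\rho_\alpha(x)=(1-2\alpha)x$, definition (4) gives, for any $y$ and $\Delta$,
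$$T_\alpha(y+\Delta)=L(\Delta)+\lambda_0\Big\{\min_{v\in\mathcal V}M_\alpha(y,v-\Delta)-\min_{v\in\mathcal V}M_{1-\alpha}(y,v-\Delta)\Big\}. \tag{A.1}$$

**Lemma A.1.** We have
$$M_\tau(y,v)\ge\tfrac12\{\|v\|-|L(v)|/\lambda_0\}-\sum_i\pi_i\min(|y_i|,|v_i|). \tag{A.2}$$
If $\sum_i\pi_iI(|y_i|>\kappa)\le\alpha/(2\Gamma)$, then every minimizer of $M_\tau(y,\cdot)$ over $\mathcal V$ satisfies $|v|_\infty\le2\Gamma\kappa/\alpha$.

*Proof.* Subadditivity of $\rho_\tau$ and the identity $\rho_\tau(x)+\rho_\tau(-x)=|x|$ give
$$\rho_\tau(\xi-x)-\rho_\tau(\xi)\ge\rho_\tau(-x)-\min(|\xi|,|x|).$$
Summing, with $\rho_\tau(-x)=|x|/2-(\tau-1/2)x$, gives (A.2).

Under the stated condition and for $v\in\mathcal V$, the right side of (A.2) is at least $\alpha\|v\|-\kappa-\alpha\|v\|/2$. Since $M_\tau(y,0)=0$, a minimizer has $\|v\|\le2\kappa/\alpha$. ∎

### Proof of Theorem 3.3

(a) For necessity, split $v=v_A+v_B+v_C$ by coordinates. Choose the disjoint sets $A$ and $B$ to have at most $k$ elements each and together to carry the $2k$ largest $|\ell_iv_i|$. Then
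$$t|L(v)|=|T(tv_A+tv_C)-T(-tv_B)|\le\lambda t\|v_C\|+|T(tv_A)|+|T(-tv_B)|.$$
The last two terms are bounded in $t$. Letting $t\to\infty$ gives (7).

For sufficiency we use the extension formula of McShane (1934):
$$T^+(y)=\inf\{L(v)+\lambda\|y-v-o\|:\ v\in\mathcal V,\ o\text{ has at most }k\text{ nonzero entries}\}.$$
If $y$ has at most $k$ nonzero entries, every term is at least $L(v)+\lambda(\|v\|-\|v\|_{(2k)})\ge0$. Taking $v=0$ and $o=y$ then shows that $T^+(y)=0$. It follows that $T^+$ is finite and satisfies (5). It is equivariant by construction, and $|T^+(y+o)|\le\lambda\|y\|$ for every $y$ and every such $o$.

(b) If $o$ has at most $k$ nonzero entries, (A.2) and (8) give $M_\tau(o,v)\ge0$ on $\mathcal V$. Hence $T_\alpha(o)=0$ by (A.1), and $|T_\alpha(y+o)|\le\lambda_0\|y\|$. ∎

### Proof of Theorem 3.4

By Hoeffding's inequality, $\epsilon$ satisfies the condition of Lemma A.1 except with probability at most $\exp\{-\alpha^2/(8\Gamma^2\delta^2)\}$. On that event the condition also holds for the vector $\epsilon^R$ obtained by clipping each error to $[-R,R]$. For $|v|_\infty\le R$ we have $M_\tau(\epsilon,v)=M_\tau(\epsilon^R,v)$. Therefore $T_\alpha(\epsilon)=T_\alpha(\epsilon^R)$.

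The variable $T_\alpha(\epsilon^R)$ is symmetric. By (6) with $b=0$ and $\Phi(z)=\cosh(tz)$, its moment generating function is at most that of $\lambda_0L(\epsilon^R)$. Bernstein's bound (Boucheron et al. 2013, theorem 2.10) uses only this function, and yields the last two terms of the assertion. Finally, $|T_\alpha(Y)-\theta-T_\alpha(\epsilon)|\le\lambda_0\|\Delta\|$. ∎

Let $z^1,\dots,z^d$ be a basis of $\mathcal V$ that is orthonormal for the weights $\pi_i$. If $v=\sum_jc_jz^j$, then $|v_i|\le\Gamma\|v\|\le\Gamma(\sum_jc_j^2)^{1/2}$. Hence $\sum_j(z_i^j)^2\le\Gamma^2$ for all $i$, and $d\le\Gamma^2$.

**Lemma A.2.** If the $\zeta_i$ are independent, with mean zero and variance at most one, then
$$E\sup_{v\in\mathcal V,\ |v|_\infty\le1}\Big|\sum_i\ell_i\zeta_iv_i\Big|\le\Gamma\delta .$$

*Proof.* The coefficients of such a $v$ have Euclidean norm at most one. The squared supremum is thus at most $\sum_j(\sum_i\ell_i\zeta_iz_i^j)^2$, whose mean is at most $\Gamma^2\delta^2$. ∎

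### Proof of Theorem 3.5

Write $M_\tau(v)=M_\tau(\epsilon,v)$ and $W_\tau=M_\tau-EM_\tau$. Each summand is a 1-Lipschitz function of $\ell_iv_i$. Symmetrization, the contraction principle (Ledoux and Talagrand 1991, theorem 4.12) and Lemma A.2 give, for any fixed $v'\in\mathbb R^N$,
$$E\sup_{v\in\mathcal V,\ |v|_\infty\le r}|W_\tau(v'+v)-W_\tau(v')|\le4\Gamma r\delta. \tag{A.3}$$

Put $\tau_i=\tau$ if $\ell_i>0$, and $\tau_i=1-\tau$ otherwise. Then
$$EM_\tau(v)=\sum_i\pi_i\int_0^{v_i}\{G(x)-\tau_i\}\,dx .$$
This is minimized over all of $\mathbb R^N$ at $v^\tau=(q_{\tau_i})$, which belongs to $\mathcal V$ by (R). Direct calculation gives
$$M_\alpha(v^\alpha)-M_{1-\alpha}(v^{1-\alpha})=\sum_i\ell_i\{w(\epsilon_i)-\alpha q_\alpha-\alpha q_{1-\alpha}\}. \tag{A.4}$$
The mean of (A.4) is $\mu_\alpha L(\mathbf 1)/\lambda_0$.

(a) By Lemma A.1 and Hoeffding's inequality, with probability tending to one the minimizers lie in a ball of fixed radius that contains $v^\tau$. By (A.3), $\min_{\mathcal V}M_\tau=EM_\tau(v^\tau)+O_p(\delta)$. Now apply (A.1) with $\Delta=0$. Restoring $\Delta$ changes $T_\alpha$ by $O(\delta)$.

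(b) Put $\Lambda(u)=EM_\tau(v^\tau+u)-EM_\tau(v^\tau)\ge0$. Continuity of $G$ gives $\Lambda(-\Delta)=o(\delta)$. Define
$$\varphi(t)=\int_0^t\min_{\pm,\ \beta\in\{\alpha,1-\alpha\}}|G(q_\beta\pm x)-\beta|\,dx .$$
This function is convex, increasing and positive for $t>0$. By Jensen's inequality, $\Lambda(u)\ge\varphi(r/\Gamma)$ when $u\in\mathcal V$ and $|u|_\infty=r$.

Let $F(u)=M_\tau(v^\tau+u-\Delta)-M_\tau(v^\tau)$. By (A.3) and a variance bound at $u=0$,
$$E\sup_{u\in\mathcal V,\ |u|_\infty\le r}|F(u)-\Lambda(u-\Delta)|\le4\Gamma r\delta+\delta|\Delta|_\infty . \tag{A.5}$$
Also $|\Lambda(u-\Delta)-\Lambda(u)|\le|\Delta|_\infty$. So for each fixed $r>0$, the convex function $F$ attains its minimum over $\mathcal V$ inside this ball with probability tending to one.

That minimum is at most $F(0)=o_p(\delta)$. Since $\Lambda\ge0$, it is at least minus the supremum in (A.5). As $r$ is arbitrary, the minimum is $o_p(\delta)$. The result follows from (A.1), (A.4) and the Lindeberg–Feller theorem. ∎

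We call $\psi$ *feasible* if it meets the constraints in (9). Fix functions $\phi_1,\phi_2,\ldots\in C_c^\infty$ with $\sup|\phi_j'|=1$, whose positive multiples are dense in $C_c^1$ for the norm $\sup|\phi|+\sup|\phi'|$. We call this sequence the *full dictionary*. The *odd dictionary* is defined in the same way within the odd functions. Put
$$A_j^0=E\phi_j'(\epsilon),\qquad S_j^0=\operatorname{Var}\phi_j(\epsilon),\qquad V^{(j)}=S_j^0/(A_j^0)^2 .$$

**Lemma A.3.**

(i) $V_\lambda(G)$ is finite and continuous in $\lambda>1$.

(ii) There is $\psi_G\in L_2(G)$ such that $\psi-E\psi\to\psi_G$ along every minimizing sequence in (9).

(iii) For the full dictionary, $V_\lambda(G)=\inf\{V^{(j)}:A_j^0>1/\lambda\}$. If $G$ is symmetric about zero, the same holds for the odd dictionary.

*Proof.* For large $R$, a multiple of $\tanh(x/R)$ is feasible, so $V_\lambda$ is finite. Mixing feasible functions shows that $V_\lambda$ is convex in $\lambda$, and hence continuous. The centered feasible functions in $L_2(G)$ form a convex set, so (ii) follows from the parallelogram identity.

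For (iii), $\phi_j/A_j^0$ is feasible whenever $A_j^0>1/\lambda$. Conversely, by (i) there is a $\psi$, feasible for some $\lambda'<\lambda$, whose variance is arbitrarily close to $V_\lambda$. Let $\chi$ be an even smooth cutoff, with $0\le\chi\le1$ and $\chi=1$ near zero. Set
$$\psi_R(x)=R\tanh\{\psi(x)/R\}\,\chi(x/R^2). \tag{A.6}$$
As $R\to\infty$, we have $\psi_R\to\psi$ in $L_2(G)$, $E\psi_R'\to1$ and $\sup|\psi_R'|\le\lambda'+O(1/R)$. Approximating $\psi_R$ by a multiple of some $\phi_j$ proves the claim.

For symmetric $G$, first replace $\psi$ by its odd part. This preserves feasibility and does not increase the variance. ∎

### Proof of Theorem 3.6(a)

First suppose $T\in C^1$. Let $\xi=\{T(Y)-c\}/s$ for a constant $c$. Put $\varphi(x)=R\tanh(x/R)$ and $\beta=E\varphi'(\xi)\in(0,1]$. Define
$$g_i(x)=E\{\varphi(\xi)\mid\epsilon_i=x\},\qquad \psi=s^{-1}\sum_i\ell_ig_i,$$
where the expectation is over the other errors.

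By (5), $|g_i'|\le\lambda|\ell_i|/s$, so $|\psi'|\le\lambda$. Equivariance in the direction $\ell$ gives $\sum_i\ell_i\partial_iT=s^2$, so $E\psi'=\beta$. The Cauchy–Schwarz inequality and the projection inequality of Hájek (1968) give
$$\operatorname{Var}\psi(\epsilon)\le\sum_i\operatorname{Var}g_i(\epsilon_i)\le\operatorname{Var}\varphi(\xi).$$
Since $\psi/\beta$ is feasible for $\lambda/\beta$,
$$\operatorname{Var}\varphi(\xi)\ge\beta^2V_{\lambda/\beta}(G). \tag{A.7}$$

Mollification preserves (5) and equivariance, and approximates $T$ uniformly. By Lemma A.3(i), (A.7) therefore holds without the smoothness assumption. It also passes to weak limits of $\xi$, because $\varphi$ and $\varphi'$ are bounded and continuous. Finally, $\operatorname{Var}\varphi(\xi)\le\operatorname{Var}\xi$, and $\beta\to1$ as $R\to\infty$. ∎

### Proof of Theorem 3.6(b)

We construct a one-step estimator and allow it to move away from $T_\alpha$ only where its gradient is certified to be small enough. Limiting the movement follows the idea of Efron and Morris (1971).

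Use the full dictionary if $L(\mathbf 1)=0$, and the odd dictionary otherwise. All Lipschitz constants refer to $\|\cdot\|$. By equivariance we may take $v^0=0$.

*Step 1: A Lipschitz pilot fit.* Let $T_\alpha[\varpi]$ denote (4) with weights $\varpi$ in place of $\ell$. Put $\varpi_i^j=\pi_i(2\Gamma+z_i^j)$, which lies in $[\Gamma\pi_i,3\Gamma\pi_i]$. Define
$$\tilde v(y)=\sum_{j=1}^d\{T_\alpha[\varpi^j](y)-2\Gamma\,T_\alpha[\pi](y)\}\,z^j .$$
By Theorem 3.2, $\tilde v(y+v)=\tilde v(y)+v$ for $v\in\mathcal V$. The same theorem gives $|\tilde v(y)-\tilde v(y')|_\infty\le C\|y-y'\|$, with $C$ depending only on $\alpha$ and $\Gamma$.

After normalization, each $\varpi^j$ is within a factor of three of $\pi$, so it inherits (R). Under (R), Theorem 3.5(a) thus gives
$$|\tilde v(Y)-\mu_\alpha\mathbf 1|_\infty=O_p(\delta). \tag{A.8}$$

*Step 2: Choice of score.* For an integer $J\ge1$, let $\lambda_J=\lambda-(\lambda-\lambda_0)/(J+1)$. Put $e=y-\tilde v(y)$. For $j\le J$ define
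$$A_j=\sum_i\pi_i\phi_j'(e_i),\qquad B_j=\sum_i\ell_i\phi_j(e_i),\qquad \bar A_j=\max(A_j,1/\lambda_J),$$
and let $S_j$ be the $\pi$-weighted variance of the values $\phi_j(e_i)$. Set
$$g_j=2^{-j}(A_j-1/\lambda_J)_+\exp(-JS_j/\bar A_j^2),\qquad \omega_j=\frac{g_j}{\bar A_j\max(\sum_{k\le J}g_k,\ e^{-J^2})}.$$
Then $\hat\psi=\sum_j\omega_j\phi_j$ satisfies $|\hat\psi'|\le\lambda_J$. Define
$$T^\circ=L(\tilde v)+\sum_j\omega_jB_j,$$
$$\Xi=\max_j|B_j|+\sup_{v\in\mathcal V,\ |v|_\infty\le1}\Big|\sum_i\ell_iv_i\{1-\hat\psi'(e_i)\}\Big|.$$

Below, $C_J\ge1$ is one constant, large enough for all the bounds in which it appears. It depends only on $J$, $\alpha$, $\lambda$, $\Gamma$ and the dictionary, and is nondecreasing in $\Gamma$. The functions $A_j,S_j,B_j,\omega_j,\Xi$ are bounded and $C_J$-Lipschitz, and are unchanged when an element of $\mathcal V$ is added to $y$.

*Step 3: Exact safety.* Almost everywhere on each line parallel to the $k$th axis,
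$$\partial_kT^\circ=\ell_k\hat\psi'(e_k)+\sum_i\ell_i\{1-\hat\psi'(e_i)\}\partial_k\tilde v_i+\sum_jB_j\partial_k\omega_j .$$
Since $\partial_k\tilde v\in\mathcal V$ and $|\partial_k\tilde v|_\infty\le C\pi_k$, this gives
$$|\partial_kT^\circ|\le(\lambda_J+C_J\Xi)\,\pi_k. \tag{A.9}$$
Put $\eta=(\lambda-\lambda_J)/C_J$ and $D=\eta(\eta-\Xi)_+$, and define
$$\tilde T=\operatorname{median}(T_\alpha-D,\ T^\circ,\ T_\alpha+D).$$

The functions $T_\alpha\pm D$ have Lipschitz constant at most $\lambda_0+\eta C_J\le\lambda$. Where $\tilde T$ equals neither of them, we have $\tilde T=T^\circ$ and $D>0$. There $\Xi<\eta$, so the bound (A.9) is at most $\lambda\pi_k$. Lipschitz functions on a line have equal derivatives almost everywhere on the set where they agree. Hence $|\partial_k\tilde T|\le\lambda\pi_k$ almost everywhere on each such line, and $\tilde T$ satisfies (5).

Set $T^*(y)=\{\tilde T(y)-\tilde T(-y)\}/2$. This estimator is $\lambda$-safe, odd and equivariant. Since $|T^*-T_\alpha|\le\eta^2$, it resists as many outliers as $T_\alpha$.

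Choose the largest $J\le1/\delta$ for which $\eta\ge\delta^{1/4}$, and take $T^*=T_\alpha$ if there is none. Under (R), $J\to\infty$ and $C_J=O(\delta^{-1/4})$.

*Step 4: The limiting score.* We may assume $\mu_\alpha=0$. This is automatic for symmetric $G$. When $L(\mathbf 1)=0$, shifting the errors changes neither $T^*$ nor $V_\lambda$. In both cases $L(\mathbf 1)E\phi_j(\epsilon)=0$.

Compute $\omega_j^0$ and $g_j^0$ from $A_j^0$ and $S_j^0$ by the formulas of Step 2. Let $\psi_J=\sum_j\omega_j^0\phi_j$. Write $V=V_\lambda(G)$ and fix $\gamma>0$. By Lemma A.3(iii), there is $c>0$ such that, for all large $J$,
$$\sum_kg_k^0\ge c\,e^{-J(V+\gamma)}\ge e^{-J^2}.$$
Thus $\psi_J$ is a convex combination of the feasible functions $\phi_j/A_j^0$. Its weights are at most $c^{-1}2^{-j}\exp\{-J(V^{(j)}-V-\gamma)\}$. By Minkowski's inequality,
$$\{\operatorname{Var}\psi_J(\epsilon)\}^{1/2}\le(V+2\gamma)^{1/2}+c^{-1}\sup_{x\ge V+2\gamma}x^{1/2}e^{-J(x-V-\gamma)}.$$
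The last term tends to zero. As $\gamma$ is arbitrary, $\psi_J$ is a minimizing sequence, and $\psi_J-E\psi_J\to\psi_G$ in $L_2(G)$.

*Step 5: Expansion.* We have $e=\epsilon+u$, where $u=\Delta-\tilde v$ satisfies $|u|_\infty=O_p(\delta)$ by (A.8). Chebyshev's inequality and the Lipschitz bounds give
$$\sum_{j\le J}\big(|A_j-A_j^0|+|S_j-S_j^0|+|B_j|+|\omega_j-\omega_j^0|\big)=O_p(C_J\delta).$$
Since $E\psi_J'=1$, Lemma A.2 then gives $\Xi=O_p(C_J\delta)=o_p(\eta)$. So $D\ge\delta^{1/2}/2$ with probability tending to one.

Replacing $\omega_j$ by $\omega_j^0$ and applying Taylor's formula,
$$T^\circ=L(\Delta)+\sum_i\ell_i\psi_J(\epsilon_i)+\sum_i\ell_i\{\psi_J'(\epsilon_i)-1\}u_i+O_p(C_J^2\delta^2).$$
The third term is $O_p(\delta^2)$, by a variance bound for its $\Delta$ part and Lemma A.2 for its $\tilde v$ part. The remainder is $O_p(\delta^{3/2})$. By Step 4,
$$T^\circ=L(\Delta)+\sum_i\ell_i\psi_G(\epsilon_i)+o_p(\delta). \tag{A.10}$$

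Both $T^\circ$ and $T_\alpha$ are $O_p(\delta)$, so $\tilde T=T^\circ$ with probability tending to one. The same argument applies to $-Y$, whose limiting score is $x\mapsto-\psi_G(-x)$. Hence $T^*$ also satisfies (A.10), and the Lindeberg–Feller theorem completes the proof. ∎

### Proof of Theorem 3.6(c) and Formula (10)

Finiteness is Lemma A.3(i), and monotonicity is clear. Any $\psi\in C_c^1$ with $E\psi'\ne0$ becomes feasible for large $\lambda$ after rescaling. This gives $\lim V_\lambda\le1/I(G)$. Applying (A.6) to centered feasible functions gives the reverse inequality.

The identity function is feasible, so $V_\lambda\le\sigma^2$. For normal $G$, every feasible $\psi$ has $\operatorname{Cov}\{\epsilon,\psi(\epsilon)\}=\sigma^2$, and equality follows from the Cauchy–Schwarz inequality.

Conversely, suppose the identity is optimal. For bounded $\phi\in C^1$ with bounded derivative, the function $x+t\{\phi(x)-xE\phi'\}$ is feasible for small $|t|$. The first-order condition is $\operatorname{Cov}\{\epsilon,\phi(\epsilon)\}=\sigma^2E\phi'(\epsilon)$. Taking sines and cosines gives the differential equation of the normal characteristic function.

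For exponential errors, normalize $\psi(0)=0$. Feasibility then implies $E\psi=1$ and $\psi(x)\le\lambda x$ for $x\ge0$. Let $\psi^*(x)=\lambda\min(x,x_0)$ with $x_0=\log\{\lambda/(\lambda-1)\}$, so that $E\psi^*=1$. Then
$$E\psi^2-E\psi^{*2}\ge2E\{(\psi^*-\lambda x_0)(\psi-\psi^*)\}\ge0 .$$
Smoothing the corner of $\psi^*$ and using Lemma A.3(i) shows that $V_\lambda=E\psi^{*2}-1$. For Laplace errors one may take $\psi$ odd, and the same argument gives $V_\lambda=E\psi^{*2}(|\epsilon|)$. Integration yields (10). ∎

### Proof of Corollary 3.7

We verify (R) in probability for every target, multiplying derivative targets by $h$. By (C1), for bounded measurable $F$,
$$(nh)^{-1}\sum_{|t_i|<1}F(t_i,\mathbf X_i)\to\int_{-1}^1\!\int F(t,\mathbf x)f(u_0,\mathbf x)\,d\mathbf x\,dt \tag{A.11}$$
in probability. Hence $\ell_i=\{nhf(u_0)\}^{-1}K(t_i)\mathbf b_n^T\mathbf z_i$, with $\mathbf b_n\to\mathbf b\ne0$.

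It follows that $\sum_i|\ell_i|$ and $nhs^2$ have positive limits, and that $\max_i|\ell_i|=O_p\{(nh)^{-1}\}$. Also $|\Delta|_\infty=O(h^2)=O_p(\delta)$. For $\theta=a_m(u_0)$, (A.11) and (C2) give
$$nhs^2\to\nu_0\Sigma^{mm}/f(u_0),\qquad L(\Delta)=\mu_2a_m''(u_0)h^2/2+o_p(h^2).$$

It remains to bound $\Gamma$. Let
$$\tilde{\mathbf z}_i=\big(\mathbf z_i^T,\ K(t_i)\mathbf b_n^T\mathbf z_i,\ \operatorname{sign}(\mathbf b_n^T\mathbf z_i)\big)^T .$$
The entries of $|\mathbf b_n^T\mathbf z_i|\,\tilde{\mathbf z}_i\tilde{\mathbf z}_i^T$ are locally Lipschitz in $\mathbf b_n$. So by (A.11), $\sum_i\pi_i\tilde{\mathbf z}_i\tilde{\mathbf z}_i^T$ converges to the corresponding matrix at $\mathbf b$.

For targets other than $a_0(u_0)$, the polynomial $\mathbf b^T\mathbf z$ has weighted mean zero, and therefore takes each sign on a set of positive measure. A null vector $(\boldsymbol\gamma_1,\gamma_2,\gamma_3)$ of the limit matrix would give the two polynomial identities
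$$\boldsymbol\gamma_1^T\mathbf z+\tfrac34\gamma_2(1-t^2)\mathbf b^T\mathbf z\pm\gamma_3\equiv0 .$$
These force $\gamma_3=0$. The degree in $t$ then forces $\gamma_2=0$, and finally $\boldsymbol\gamma_1=0$.

For $a_0(u_0)$ we have $\mathbf b^T\mathbf z\equiv1$. The sign coordinate is then redundant with probability tending to one, and the same argument applies after deleting it.

Thus the limit matrix is positive definite and the $\tilde{\mathbf z}_i$ are bounded. With probability tending to one, every $v\in\mathcal V$ therefore satisfies
$$|v|_\infty^2\le C\sum_i\pi_iv_i^2\le C|v|_\infty\sum_i\pi_i|v_i|,$$
so $\Gamma\le C$. Every subsequence has a further subsequence along which (R) holds almost surely. Applying Theorem 3.6(b) conditionally on the covariates proves the result. ∎
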